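# On Sampling Design for Prediction in Multivariate Multiresolution Tree-Structured Spatial Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** A multiresolution tree-structured model turns an incomplete set of observations into predicted maps on all resolutions (see, e.g., Huang, Cressie and Gabrosek (2002) and Yue and Zhu (2006)). In this article, we ask where the observations should be taken. We assume a homogeneous tree, known parameters, a positive semi-definite variance component on each resolution, and that all variables are measured in each sampled cell. For one variable, we show that spreading the sample uniformly over the tree minimizes the average mean-squared prediction error (MSPE) on every resolution. For two or more variables a clustered sample can do better, and we determine by how much. If every split of the tree has at least $\nu\ge3$ children, then the MSPE matrix of the uniform design is at most $\nu^2/(\nu^2-\nu+1)$ times that of any other design of the same size. This factor, which is $16/13$ for a quad-tree, does not depend on the sample size, the number of resolutions, the number of variables, or the parameter values. It is best possible already for two variables.

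**Key words and phrases:** cokriging, design efficiency, Loewner order, mass balance, stratified sampling.

## 1. Introduction

Suppose that a spatial domain is partitioned into nested cells and that a latent process is to be mapped from noisy measurements in $k$ of the finest cells. Under a multiresolution tree-structured model, the best linear predictor can be computed in two passes through the tree (Chou, Willsky and Nikoukhah (1994)). Huang, Cressie and Gabrosek (2002) imposed mass balance, so that the maps agree across resolutions. Yue and Zhu (2006) developed the multivariate multiresolution tree-structured spatial linear model (MMTSLM), which has $m$ response variables and allows singular variance matrices and missing observations. These works take the pattern of observed cells as given.

When the pattern can be chosen, the usual advice is to spread the sample for prediction and to cluster it for covariance estimation (see, e.g., Zimmerman (2006)). For trees, the closest result is due to Ribeiro, Riedi and Baraniuk (2006). They proved that a uniform sample is optimal for predicting the total of one variable, provided that nearer cells are more strongly correlated. For multivariate processes in Euclidean space, Li and Zimmerman (2015) studied cokriging designs through analytical results and examples. Dasgupta, Mukhopadhyay and Keith (2020) proved the optimality of equal spacing for certain bivariate models on a line, in which cokriging reduces to kriging. To our knowledge, no optimality or efficiency result covers a whole map under a tree-structured model with general cross-covariances.

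There are two difficulties. One is that a map involves contrasts between neighboring cells, which are best observed by sampling those cells together. The other is that the variance matrices on different resolutions generally cannot be diagonalized together, so the problem does not split into univariate ones. A secondary variable may carry the fine-scale signal of the primary variable together with a coarse-scale disturbance of its own. It is then nearly useless at an isolated site, but informative within a cluster.

Here we show that uniform sampling is exactly optimal for univariate maps and need not be optimal for multivariate maps. Our main result, Theorem 3, gives the sharp bound on the loss when the variance components are positive semi-definite and each split has at least three children. On a quad-tree, the uniform design has efficiency at least $13/16$ for every linear combination of the variables on every resolution. The competing design may be tailored to the parameters, the linear combination, and the resolution.

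Section 2 sets out the model and the design criteria, and Section 3 decomposes the prediction error. We state the optimality and efficiency results in Section 4 and give an example in Section 5. The proofs are in Appendices I–III.

## 2. Model and Design Criteria

### 2.1. Model specification and assumptions

The tree has resolutions $j=0,\ldots,J$. Resolution 0 has one node $o$, which represents the whole domain. Each node $v$ on resolution $j<J$ has a set $ch(v)$ of $n_j\ge2$ children, so resolution $j$ has $N_j=n_0\cdots n_{j-1}$ nodes. The nodes on resolution $J$ are the leaves. We write $pa(v)$ for the parent of $v$, $\langle\cdot\rangle_j$ for an average over the nodes on resolution $j$, and $A\preceq B$ when $B-A$ is positive semi-definite.

After subtracting the known mean, the model for a node $v$ on resolution $j$ and a leaf $s$ is
$$u_v=u_{pa(v)}+\xi_v,\quad \xi_v\sim N(0,\Psi_j),\qquad y_s=u_s,\qquad z_s=y_s+\epsilon_s,\quad\epsilon_s\sim N(0,\Phi).\tag{1}$$
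Here $u_{pa(o)}=0$, all $\xi_v$ and $\epsilon_s$ are independent $m$-dimensional vectors, and $\Phi$ is positive definite. The variance components are known and may be singular. They satisfy
$$\Psi_j\succeq0,\qquad j=0,\ldots,J.\tag{2}$$
For any node $v$, the quantity to be predicted is the cell average $y_v$, the mean of $y_s$ over the leaves under $v$.

Normality is only a convenience, since the error of a best linear predictor depends on second moments alone. An unknown constant mean is covered by replacing $\Psi_0$ with $\Psi_0+\kappa\Phi$ and letting $\kappa\to\infty$, which preserves the inequalities in Theorems 1–3.

### 2.2. Mass balance property

If the last common ancestor of the leaves $s$ and $s'$ is on resolution $j$, then
$$\mathrm{Cov}(y_s,y_{s'})=\Psi_0+\cdots+\Psi_j.\tag{3}$$
Define $\Gamma_J\equiv\Psi_J$ and $\Gamma_j\equiv\Psi_j+\Gamma_{j+1}/n_j$.

Yue and Zhu (2006) parameterize the MMTSLM by matrices $\Sigma_j$ and analyze two cases, both of the form (3) with $\Psi_0=0$. Their independence case has $\Psi_j=\Sigma_j$. Their mass-balance case has $\Gamma_1=\Sigma_1$ and $\Gamma_j=n_{j-1}\Sigma_j/(n_{j-1}-1)$ for $j\ge2$. In the latter case, (2) is their condition (35). For a quad-tree it reads $\Sigma_2\preceq3\Sigma_1$ and $\Sigma_{j+1}\preceq4\Sigma_j$ for $j\ge2$. We assume (2) except in Section 4.3.2.

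### 2.3. Designs and their prediction errors

A design is a set $S$ of $k\ge1$ leaves, at each of which the whole vector $z_s$ is observed. Let $z_S$ denote the data and let $c_v$ be the number of sampled leaves under $v$. A node is occupied if $c_v\ge1$ and empty otherwise.

Following Ribeiro, Riedi and Baraniuk (2006), we call a design *uniform* if the counts of any two siblings differ by at most one. Uniform designs of all sizes are obtained by adding one leaf at a time, always descending to a child with the smallest count. By induction, every count on resolution $j$ of a uniform design equals $q_j\equiv\lfloor k/N_j\rfloor$ or $q_j+1$. Throughout, $U$ is a uniform design and $S$ is any design of the same size.

The average MSPE matrices of the map on resolution $r$ and of the local contrasts on resolution $j\ge1$ are
$$M_r(S)\equiv\langle\mathrm{Var}(y_v|z_S)\rangle_r,\qquad C_j(S)\equiv\langle\mathrm{Var}(y_v-y_{pa(v)}|z_S)\rangle_j.\tag{4}$$
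Let $C_0\equiv M_0$. The prediction errors of the children average to that of their parent, and hence
$$M_r(S)=C_0(S)+\cdots+C_r(S).\tag{5}$$

## 3. Decomposition of the Prediction Error

For a node $v$ on resolution $j$, let $V_v$ be the variance matrix of the stacked vectors $z_s-u_{pa(v)}$, over the sampled leaves under $v$. With $E_v\equiv1_{c_v}\otimes I_m$, define the information matrix $P_v\equiv E_v'V_v^{-1}E_v$, and set $P_v=0$ if $v$ is empty. For $j<J$, let
$$X_v\equiv\sum_{w\in ch(v)}P_w,\quad \bar P_v\equiv X_v/n_j,\quad T_v\equiv(I+\Psi_jX_v)^{-1},\quad G_v\equiv\mathrm{Var}(u_v|z_S),$$
with $G_{pa(o)}=0$. In information form, the usual filtering and smoothing recursions are
$$P_v=X_vT_v,\qquad G_v=T_v\Psi_j+T_vG_{pa(v)}T_v'.\tag{6}$$
If the parent's state were known, the error of a cell average would be
$$R_v\equiv\mathrm{Var}(y_v|z_S,u_{pa(v)})=\Gamma_j-\Gamma_jP_v\Gamma_j.\tag{7}$$
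In particular $C_0=R_o$. Further, for $j<J$,
$$R_v=n_j^{-2}\sum_{w\in ch(v)}R_w+Q_v,\qquad Q_v\equiv(I-\Gamma_{j+1}\bar P_v)T_v\Psi_j(I-\Gamma_{j+1}\bar P_v)'\succeq0,\tag{8}$$
$$C_{j+1}=(1-1/n_j)\langle R_w\rangle_{j+1}+D_{j+1},\tag{9}$$
where
$$D_{j+1}\equiv\Big\langle\frac1{n_j}\sum_{w\in ch(v)}\Gamma_{j+1}(P_w-\bar P_v)G_v(P_w-\bar P_v)\Gamma_{j+1}\Big\rangle_j\succeq0.\tag{10}$$
We derive (6)–(9) in Appendix I. The first term of (9) is always minimized by a uniform design. The second term is the cost of having unequal information on siblings whose parent is uncertain. Clustering can remove this cost, and it is the only source of inefficiency of a uniform design.

## 4. Efficiency of Uniform Designs

### 4.1. Exact optimality

**Theorem 1.** *Assume (1)–(2).*

(i) *For every $m$ and $k$, $M_0(U)\preceq M_0(S)$. If $N_r$ divides $k$, then $M_r(U)\preceq M_r(S)$.*

(ii) *Suppose that $m=1$ or, more generally, that $W\Phi W'$ and all $W\Psi_jW'$ are diagonal for some nonsingular $W$. Then $M_r(U)\preceq M_r(S)$ for every $k$ and $r$.*

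The proof is given in Appendix I. The case $m=1$, $r=0$ is the result of Ribeiro, Riedi and Baraniuk (2006, Theorem 4.1).

### 4.2. Efficiency bounds

Define $\lambda_n\equiv n^2/(n^2-n+1)$, which decreases in $n\ge2$.

**Theorem 2.** *Under (1)–(2), for every $m$, $k$ and $j\ge1$,*
$$C_j(U)\preceq\frac{n_{j-1}}{n_{j-1}-1}\,C_j(S).$$

**Theorem 3.** *Under (1)–(2), suppose that $\nu\equiv\min_j n_j\ge3$. Then, for every $m$, $k$ and $r$,*
$$M_r(U)\preceq\lambda_\nu M_r(S).$$

**Theorem 4.** *Let $k=N_j$, where $1\le j<r\le J$.*

(i) *If $n_j$ divides $N_j$, there are a design $S$ and a family of bivariate models (1)–(2), with diagonal $\Phi$, along which*
$$\frac{[M_r(U)]_{11}}{[M_r(S)]_{11}}\to\lambda_{n_j}\quad\text{and}\quad\frac{[C_{j+1}(U)]_{11}}{[C_{j+1}(S)]_{11}}\to\frac{n_j}{n_j-1}.$$

(ii) *If $S$ is not uniform, then $M_r(S)/M_r(U)$ is unbounded over the univariate models (1)–(2).*

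Theorems 2 and 3 are proved in Appendix II and Theorem 4 in Appendix III. On any tree with $n_j\equiv\nu\ge3$ and $J\ge2$, both constants are therefore best possible. For a quad-tree they are $4/3$ for contrasts and $16/13$ for maps. At the sample sizes $N_j$, the uniform designs are also the only ones with a bounded loss for maps finer than resolution $j$.

Theorem 3 does not follow by adding the bounds of Theorem 2. Its proof must weigh what clustering gains on one resolution against the errors on coarser resolutions. That proof does not cover binary splits. For binary trees we know only that the best constant for maps lies between $4/3$ and 2.

The filter of Yue and Zhu (2006) treats a family of sibling leaves as wholly observed or wholly missing. Theorems 1–3 also apply with families as the sampling units. Indeed, the family means follow (1) with one resolution fewer, the deviations from these means are independent of them, and $C_J$ depends only on the number of families sampled.

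### 4.3. Special cases

#### 4.3.1. Compound symmetry

If all $\Psi_j$ are compound symmetric and $\Phi=\phi I_m$, one orthogonal matrix diagonalizes them all. Uniform sampling is then exactly optimal by Theorem 1 (ii). This covers the covariance parameters in the simulation study of Yue and Zhu (2006).

#### 4.3.2. Mass balance with negative dependence

Formula (3) is a valid covariance exactly when all $\Gamma_j\succeq0$, so a mass-balanced model need not satisfy (2). Without (2), the loss can be unbounded. Take $m=1$, $J=3$, $n_1=n_2=4$, $(\Sigma_1,\Sigma_2,\Sigma_3)=(1,0,1)$ and $k=N_2$, and let $\Phi\to0$. Then $M_1(U)\to1/5$. Sampling one complete family of leaves under each node on resolution 1 gives $M_1(S)\to0$, because the fine-scale deviations cancel.

When (2) is reversed on all intermediate resolutions, a single cluster is optimal for the overall mean.

**Theorem 5.** *Assume the covariance (3), with all $\Gamma_j\succeq0$ and with $\Psi_j\preceq0$ for $1\le j<J$, and measurement errors as in (1). If $S^*$ consists of all the leaves under one node, then $M_0(S^*)\preceq M_0(S)$ for every design $S$ of the same size.*

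The proof is given in Appendix III. For $m=1$ and $\Phi\to0$, it establishes Conjecture 4.1 of Ribeiro, Riedi and Baraniuk (2006).

## 5. Numerical Illustration

The models used for Theorem 4 (i) are
$$\Psi_j=\begin{pmatrix}0&0\\0&\tau\end{pmatrix},\qquad\Psi_{j+1}=\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad\Phi=\begin{pmatrix}\tau&0\\0&1/\tau\end{pmatrix},\tag{11}$$
with all other variance components zero. For large $\tau$, the first variable is measured poorly. The second is measured well, but contains a coarse-scale disturbance. The uniform design takes one leaf under each node on resolution $j$. The clustered design $S$ selects $N_j/n_j$ of these nodes and takes one leaf under each of their children.

Table 1 is computed from the exact formulas (23) in Appendix III. It shows that clustering is better even at $\tau=1$, where no parameter is extreme.

Table 1. Average MSPE of the first variable on the finest resolution, for model (11) on a quad-tree.

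| $\tau$ | Uniform | Clustered | Ratio |
|---|---|---|---|
| 1 | 0.8500 | 0.8409 | 1.011 |
| 2 | 0.8816 | 0.8422 | 1.047 |
| 10 | 0.9585 | 0.8225 | 1.165 |
| 100 | 0.9951 | 0.8136 | 1.223 |
| $\infty$ | 1 | 13/16 | 16/13 |

## Appendix I. Error Decomposition and Exact Optimality

**Proof of (6)–(9).** For an occupied node $v$, let $V^*$ be block diagonal with the blocks $V_w$ of its occupied children. Then $V_v=V^*+E_v\Psi_jE_v'$ and $X_v=E_v'V^{*-1}E_v$, so that $V_vV^{*-1}E_v=E_v(I+\Psi_jX_v)$. Premultiplying by $E_v'V_v^{-1}$ gives $P_v=X_vT_v$. This is trivial for an empty node.

The innovations and measurement errors in the subtree of $v$ are independent of $u_{pa(v)}$ and the data outside that subtree. The vector $y_v-u_{pa(v)}$ has variance $\Gamma_j$, and its covariance with $z_s-u_{pa(v)}$ is $\Gamma_j$ for each leaf $s$ under $v$. The same holds for $\xi_v$ with $\Psi_j$ in place of $\Gamma_j$. Normal conditioning gives (7), $\mathrm{Var}(u_v|z_S,u_{pa(v)})=\Psi_j-\Psi_jP_v\Psi_j=T_v\Psi_j$, and
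$$E(y_v|z_S,u_{pa(v)})=(I-\Gamma_jP_v)u_{pa(v)}+\cdots,\qquad E(u_v|z_S,u_{pa(v)})=T_vu_{pa(v)}+\cdots,\tag{12}$$
where the dots denote functions of $z_S$. The law of total variance gives the second part of (6).

Given $(z_S,u_v)$, the vectors $y_w$, $w\in ch(v)$, are independent with variances $R_w$. By (12), the coefficient of $u_v$ in the conditional mean is $I-\Gamma_{j+1}\bar P_v$ for $y_v$ and $-\Gamma_{j+1}(P_w-\bar P_v)$ for $y_w-y_v$. The law of total variance now gives (8) and (9). □

For an occupied node that is not a leaf, the generalized least squares estimate of $u_v$ from the data under $v$ has error variance $X_v^{-1}$. Hence
$$T_v\Psi_j\preceq G_v\preceq X_v^{-1}.\tag{13}$$

Let $h_j(X)\equiv X(I+\Psi_jX)^{-1}$. Define $F_j$ on $[0,N_J/N_j]$ by linear interpolation between the values at the integers
$$F_J(0)=0,\qquad F_J(1)=(\Psi_J+\Phi)^{-1},\qquad F_j(c)=h_j\{n_jF_{j+1}(c/n_j)\}.$$
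The next lemma is a matrix version of the concavity argument of Ribeiro, Riedi and Baraniuk (2006). Its proof uses the variational form of a parallel sum (Anderson and Duffin (1969)).

**Lemma 1.** *The function $F_j$ is nondecreasing and concave in the order $\preceq$, and $F_j(0)=0$. Moreover $P_v\preceq F_j(c_v)$, with equality for uniform designs. Thus $U$ maximizes $\langle P_v\rangle_j$ and minimizes $\langle R_v\rangle_j$.*

**Proof.** For $X\succeq0$ and any vector $a$,
$$a'h_j(X)a=\min_b\{(a-\Psi_j^{1/2}b)'X(a-\Psi_j^{1/2}b)+b'b\}.$$
So $h_j$ is nondecreasing and concave, and by induction so is $F_j$. By induction and Jensen's inequality, $X_v\preceq\sum_wF_{j+1}(c_w)\preceq n_jF_{j+1}(c_v/n_j)$. Equality holds for a uniform design, whose counts lie in an interval on which $F_{j+1}$ is linear. Applying $h_j$ proves the second statement. In the same way $\langle P_v\rangle_j\preceq F_j(k/N_j)$, with equality for $U$, and (7) completes the proof. □

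**Proof of Theorem 1.** If $N_r$ divides $k$, the counts of $U$ are constant on each resolution $j\le r$. Then $D_j(U)=0$ for $1\le j\le r$. Part (i) follows from $C_0=R_o$, (5), (9) and Lemma 1.

For (ii), transforming by $W$ makes the variables independent and $M_r$ diagonal, so we may take $m=1$. Call a quantity determined by the design under $v$ *regular* if it is at least $\varphi(c_v)$, with equality for uniform designs, where $\varphi$ is a nonnegative, nonincreasing, convex sequence. Sums, products and nonnegative multiples of regular quantities are regular. By the Jensen argument above, so is the average of a regular quantity over the children of a node. By Lemma 1, $T_v$ and $1-\Gamma_jP_v$ are regular, the latter being nonnegative by (7).

For $v$ on resolution $j\le r$, consider the nodes $w$ on resolution $r$ under $v$. Let $A_v$ be the average of $\mathrm{Var}(y_w|z_S,u_{pa(v)})$, and let $B_v$ be the average squared coefficient of $u_{pa(v)}$ in $E(y_w|z_S,u_{pa(v)})$. For $j=r$ we have $A_v=\Gamma_r(1-\Gamma_rP_v)$ and $B_v=(1-\Gamma_rP_v)^2$. For $j<r$, (12) gives
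$$A_v=\bar A+\Psi_jT_v\bar B,\qquad B_v=T_v^2\bar B,$$
where the bars denote averages over $ch(v)$. By induction, $A_o=M_r$ is regular. □

## Appendix II. Efficiency Bounds

Lemma 2 bounds (10) on one resolution at a time and yields Theorem 2. Theorem 3 requires a joint treatment of the resolutions nearest to the sampling density, which we reduce to the scalar inequality in Lemma 3.

Fix a vector $a$. Let $e_v\equiv a'R_va$, $\delta_v\equiv a'Q_va$ and $d_j(S)\equiv a'D_j(S)a$. The symbols $\bar e_j\equiv\langle e_v\rangle_j$, $\bar\delta_j\equiv\langle\delta_v\rangle_j$ and $d_j$ refer to $U$. Let
$$e_j(c)\equiv a'\{\Gamma_j-\Gamma_jF_j(c)\Gamma_j\}a,\qquad\gamma_j\equiv e_j(0)-e_j(1),\qquad\mu_n\equiv\lambda_n-1=\frac{n-1}{n^2-n+1}.$$
The function $e_j(c)$ is nonnegative and nonincreasing, and $e_v=e_j(c_v)$ under $U$.

**Lemma 2.** *Let $j\ge1$ and $n=n_{j-1}$.*

(i) *$d_j\le\bar e_j/n$.*

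(ii) *If $q_j\ge1$, and $e_v\ge e^*$ for all $v$ on resolution $j$ under $U$, then $d_j\le\mu_n(\bar e_j-e^*)/(q_j+1)$.*

(iii) *If $k\le(1-1/n)N_{j-1}$, then $d_j\le\mu_n(1-1/n)\bar e_j$.*

**Proof.** Write $q=q_j$. Consider a node $v$ on resolution $j-1$, a fraction $\theta$ of whose children have count $q+1$. Its contribution to $d_j$ is zero unless $1/n\le\theta\le1-1/n$. In that case let $\Delta=F_j(q+1)-F_j(q)$. Concavity gives $F_j(q)\succeq q\Delta$, so $X_v\succeq n(q+\theta)\Delta$. By (13), $\Delta G_v\Delta\preceq\Delta/\{n(q+\theta)\}$. Hence the contribution of $v$ is
$$\theta(1-\theta)a'\Gamma_j\Delta G_v\Delta\Gamma_ja\le\frac{\theta}{n(q+\theta)}\Big[(1-\theta)\{e_j(q)-e_j(q+1)\}\Big].\tag{14}$$
The bracket is the average of $e_w-e_j(q+1)$ over $ch(v)$, which proves (i). For (ii), use $e_j(q+1)\ge e^*$ and
$$\frac{\theta}{n(q+\theta)}\le\frac{n-1}{n(nq+n-1)}\le\frac{\mu_n}{q+1},$$
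where the last inequality is equivalent to $(q+1)(n-1)\ge n$.

For (iii), let $\pi=k/N_j\le(n-1)/n^2$. A fraction $n\pi$ of the parents are occupied, each with $q=0$ and $\theta=1/n$. Thus (14) gives $d_j\le\pi(1-1/n)\gamma_j$. Also $\bar e_j\ge(1-\pi)\gamma_j$ and $\pi/(1-\pi)\le\mu_n$. □

**Proof of Theorem 2.** By (9) and Lemma 2 (i), $a'C_j(U)a\le\bar e_j$. By (9) and Lemma 1, $a'C_j(S)a\ge(1-1/n_{j-1})\bar e_j$. □

**Lemma 3.** *For integers $n\ge3$ and $1\le c\le n-1$, and real numbers $g$, $p$, $0<t<1$ and $\mu\ge\mu_n$,*
$$(n-c)\Big(1-\frac t2\Big)g^2+\frac{6\mu p^2}{5(c+1)}\le\mu\{n(n-c)g^2+c(p-g)^2\}+(n-c)(1-t)\min\Big\{\frac{g^2}2,\frac{p^2}{3nt}\Big\}.$$

**Proof.** We may assume $g,p\ge0$. In the right side minus the left side, the coefficient of $\mu$ is at least $3g^2+(p-g)^2-3p^2/5\ge(3/4-3/5)p^2\ge0$. So it suffices to take $\mu=\mu_n$.

Let $\omega=1/(n^2-n+1)$ and $\sigma=(n-1)/(n-c)$. Then $n\mu_n=1-\omega$ and $1\le\sigma\le c$. After division by $(n-c)\omega$, the claim becomes
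$$g^2+\frac{6\sigma p^2}{5(c+1)}\le\sigma c(p-g)^2+Z,\qquad Z\equiv\frac1\omega\Big[\frac{tg^2}2+(1-t)\min\Big\{\frac{g^2}2,\frac{p^2}{3nt}\Big\}\Big].$$
Let $b=\min(g,p)$, and note that $1/\omega\ge7$ and $1/(3n\omega)\ge7/9$. If the minimum in $Z$ is $g^2/2$, then $Z\ge7g^2/2$. Otherwise,
$$Z\ge\frac72tg^2+\frac{7b^2}{9t}-\frac79b^2\ge\Big(\frac{14}{\sqrt{18}}-\frac79\Big)gb.$$
In both cases $Z\ge5gb/2$.

If $p\le g$, the right side of the claim is at least $(p-g)^2+5gp/2\ge g^2+3p^2/2$, which suffices. If $p>g$, the right side minus $g^2$ is at least
$$\sigma c(p-g)^2+\frac32g^2\ge\Big(\frac1{\sigma c}+\frac23\Big)^{-1}p^2.$$
This suffices because
$$\frac{6\sigma}{5(c+1)}\Big(\frac1{\sigma c}+\frac23\Big)\le\frac{6+4c^2}{5c(c+1)}\le1.\qquad\square$$

**Proof of Theorem 3.** By continuity, we may assume that every $\Psi_j$ is positive definite. Let $\mu=\mu_\nu$, let $\ell$ be the largest $j$ with $N_j\le k$, and write $q=q_\ell\ge1$.

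*Step 1. Reduction to two cases.* We have $C_0(U)\preceq C_0(S)$. As in the proof of Theorem 2, Lemma 2 (ii) with $e^*=0$ gives $C_j(U)\preceq\lambda_\nu C_j(S)$ for $1\le j\le\ell$. Lemma 2 (iii) gives the same bound whenever $k\le2N_{j-1}/3$, which includes all $j\ge\ell+3$. By (5), it suffices to treat

(a) $r=\ell+1$, and

(b) $r=\ell+2$ with $k>2N_{\ell+1}/3$.

In both cases $q\le n_\ell-1$, and in case (b) $q\ge2$.

Let $x_j\ge0$ be the value of $\langle e_v\rangle_j$ under $S$ minus $\bar e_j$. By (8), $\bar e_j=\bar\delta_j+\bar e_{j+1}/n_j$. Define
$$L\equiv\bar e_0+\sum_{j=1}^r\Big(1-\frac1{n_{j-1}}\Big)\bar e_j=\sum_{j<r}\bar\delta_j+\bar e_r,\qquad H\equiv x_0+\sum_{j=1}^r\Big\{\Big(1-\frac1{n_{j-1}}\Big)x_j+d_j(S)\Big\}.$$
Then $a'M_r(U)a=L+\sum_{j=1}^rd_j$ and $a'M_r(S)a=L+H$. Since $H\ge0$, it suffices to prove
$$\sum_{j=1}^rd_j\le\mu L+H.\tag{15}$$

*Step 2. Dividing $L$ and $H$ among the resolutions.* For $\ell\le j<r$, define
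$$L_j\equiv\Big\langle1_{\{c_v\ge1\}}\{\delta_v+(1-c_v/n_j)\gamma_{j+1}\}\Big\rangle_j,\qquad H_j\equiv\frac{x_j}3+\frac12\{d_{j+1}(S)+(1-1/n_j)x_{j+1}\},$$
where $L_j$ is evaluated under $U$. We claim that
$$H\ge\sum_{j=\ell}^{r-1}H_j,\qquad L\ge\sum_{j<\ell}\bar\delta_j+\sum_{j=\ell}^{r-1}L_j.\tag{16}$$
The first inequality holds because $1-1/n_j\ge2/3$. For the second, every node on resolution $\ell$ is occupied under $U$, and the fraction of empty nodes on resolution $\ell+1$ is $\langle1-c_v/n_\ell\rangle_\ell$. In case (a), each of these empty nodes has $e_v\ge\gamma_{\ell+1}$, as required.

In case (b), $\bar\delta_{\ell+1}+\bar e_{\ell+2}$ is the average over resolution $\ell+1$ of $\delta_v+n_{\ell+1}^{-1}\sum_{w\in ch(v)}e_w$. For an empty $v$, this is at least $e_v\ge\gamma_{\ell+1}$ by (8). For an occupied $v$, it is at least $\delta_v+(1-1/n_{\ell+1})\gamma_{\ell+2}$. This proves (16).

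*Step 3. The coarse resolutions.* Let $\hat e=\bar e_\ell-e_\ell(q+1)$ and $e_j^*=(N_j/N_\ell)e_\ell(q+1)$. By (8), under $U$ we have $e_v\ge e_j^*$ on each resolution $j\le\ell$, and
$$\bar e_j-e_j^*=\sum_{i=j}^{\ell-1}\frac{N_j}{N_i}\bar\delta_i+\frac{N_j}{N_\ell}\hat e.$$
For $1\le j\le\ell$, we have $N_j\ge3N_{j-1}$ and $q_{j-1}+1\ge3q_j+1\ge2(q_j+1)$. Summing a geometric series with ratio $1/6$ gives
$$\sum_{j=1}^i\frac{N_j}{N_i(q_j+1)}\le\frac6{5(q_i+1)}<1,\qquad i\le\ell.$$
Lemma 2 (ii) therefore yields
$$\sum_{j=1}^\ell d_j\le\mu\sum_{j<\ell}\bar\delta_j+\mu K_\ell,\qquad K_\ell\equiv\frac{6\hat e}{5(q+1)}.\tag{17}$$
Set $K_{\ell+1}\equiv0$. By (16) and (17), inequality (15) follows from
$$d_{j+1}+\mu K_j\le\mu L_j+H_j,\qquad\ell\le j<r.\tag{18}$$

*Step 4. The terms of (18) that involve only $U$.* Fix such a $j$ and write $n=n_j$. A nonsingular linear change of the variables, with the corresponding change of $a$, leaves every term of (18) unchanged. So we may assume $F_{j+1}(1)=I$ and $\Psi_j^{-1}=\mathrm{diag}(\rho_1,\ldots,\rho_m)$. Let
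$$g=\Gamma_{j+1}a/n,\qquad f=\Psi_j^{-1}\Gamma_ja=a+\Psi_j^{-1}g.$$
Below, a sum without an index runs over the $m$ coordinates, whose index is suppressed. For a node with count $c$, put $t=\rho/(\rho+c)$ and $p=f/(\rho+c)$ in each coordinate. Let $\langle\cdot\rangle^*$ denote the average over resolution $j$ under $U$, with the terms for $c=0$ and $c=n$ replaced by zero.

Under $U$, the counts on resolution $j+1$ are 0 or 1. Thus $X_v=cI$, $T_v=\mathrm{diag}(t)$ and $P_v=\mathrm{diag}(ct)$. From (7) and (8),
$$\gamma_{j+1}=n^2\sum g^2,\qquad\delta_v=\sum(\rho+c)(p-g)^2,\qquad e_j(c)=\text{const}+\sum\frac{f^2}{\rho+c}\quad(c=0,\ldots,n).$$
When $j=\ell$, only the nodes with $c=q$ contribute to $\hat e$, and each contributes at most $\sum p^2$. Hence
$$L_j\ge\Big\langle\sum\{n(n-c)g^2+c(p-g)^2\}\Big\rangle^*,\qquad K_j\le\Big\langle\sum\frac{6p^2}{5(c+1)}\Big\rangle^*.\tag{19}$$

Next, an occupied node $v\ne o$ on resolution $j$ satisfies $X_{pa(v)}\succeq2P_v$. For $j=\ell$, it has at least two siblings, each with information at least $F_\ell(q)\succeq F_\ell(q+1)/2$. For $j=\ell+1$, we are in case (b), so it has an occupied sibling with the same information. By (6) and (13),
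$$G_v\preceq\mathrm{diag}\Big(\frac{1-t}c+\frac{t^2}{2ct}\Big)=\mathrm{diag}\Big(\frac{1-t/2}{c}\Big).$$
This also holds for $v=o$. By (10),
$$d_{j+1}=\langle c(n-c)g'G_vg\rangle^*\le\Big\langle\sum(n-c)(1-t/2)g^2\Big\rangle^*.\tag{20}$$

*Step 5. The term of (18) that involves $S$.* For a node $v$ on resolution $j$ and children $w,w'$, let $\eta_{ww'}=n1_{\{w=w'\}}-1$. Minimizing each quadratic gives
$$\begin{aligned}&\frac1n\sum_{w'}\min_b\Big\{\sum_w(\eta_{ww'}g-b)'P_w(\eta_{ww'}g-b)+b'\Psi_j^{-1}b\Big\}\\&\qquad=(n-1)\sum_wg'P_wg-n\sum_wg'(P_w-\bar P_v)(\Psi_j^{-1}+X_v)^{-1}(P_w-\bar P_v)g.\end{aligned}$$
The left side is nondecreasing in each $P_w$. Under $S$, Lemma 1 gives $P_w\preceq c_wI$, and (6) gives $G_v\succeq(\Psi_j^{-1}+X_v)^{-1}$. Comparing the display at $P_w$ with its value at $c_wI$, we obtain
$$n\sum_wg'(P_w-\bar P_v)G_v(P_w-\bar P_v)g+(n-1)\sum_wg'(c_wI-P_w)g\ge\Big(n\sum_wc_w^2-c_v^2\Big)\sum\frac{g^2}{\rho+c_v}.$$
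Averaged over $v$, the two terms on the left are $d_{j+1}(S)$ and $(1-1/n)x_{j+1}$. The counts are integers, so $n\sum_wc_w^2-c_v^2\ge\{c_v(n-c_v)\}_+$, where the subscript denotes the positive part. Define
$$\beta(c)\equiv\frac{c(n-c)}{\rho+c}=n+\rho-c-\frac{\rho(\rho+n)}{\rho+c}.$$
In each coordinate, let $\bar\beta$ be the average of $\beta(c_v)$ under $U$. Let $\chi$ be the average of $1/(\rho+c_v)$ under $S$ minus its average under $U$. Then $\chi\ge0$ by convexity, and the average of $\beta(c_v)$ under $S$ is $\bar\beta-\rho(\rho+n)\chi$. It follows that
$$d_{j+1}(S)+(1-1/n)x_{j+1}\ge\sum g^2\{\bar\beta-\rho(\rho+n)\chi\}_+,\qquad x_j\ge\sum f^2\chi.\tag{21}$$
The second inequality uses (7) and $P_v\preceq h_j(c_vI)$, which is an equality under $U$.

Since $x+(\bar\beta-x)_+\ge\bar\beta$ for all $x$, (21) gives
$$H_j\ge\sum\bar\beta\min\Big\{\frac{g^2}2,\frac{f^2}{3\rho(\rho+n)}\Big\}\ge\Big\langle\sum(n-c)(1-t)\min\Big\{\frac{g^2}2,\frac{p^2}{3nt}\Big\}\Big\rangle^*.\tag{22}$$
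The last step uses $\beta(c)=(n-c)(1-t)$ and $(\rho+c)/(\rho+n)\ge1/n$ for $c\ge1$.

Finally $\mu\ge\mu_n$, so Lemma 3 applies to each node and coordinate in (19), (20) and (22). This proves (18), and hence the theorem. □

## Appendix III. Clustered Designs

**Proof of Theorem 4.** (i) Take model (11) and the design $S$ of Section 5, and write $n=n_j$. The subtrees of the nodes on resolution $j$ are independent. The first latent variable is constant within each cell on resolution $j+1$, with independent $N(0,1)$ values.

Suppose that $c$ children of a node on resolution $j$ each contain one sampled leaf and that the others are empty. Given the data, the values in the empty children remain independent $N(0,1)$. The values in the occupied children have precision matrix
$$(1+\tau^{-1})I_c+(\tau^{-1}I_c+\tau1_c1_c')^{-1}.$$
Its inverse has eigenvalue $\alpha_c=\{1+\tau^{-1}+\tau/(1+c\tau^2)\}^{-1}$ on $1_c$, and eigenvalue $\alpha_*=(1+\tau^{-1}+\tau)^{-1}$ on the contrasts. Therefore
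$$[M_r(U)]_{11}=1-\frac1n+\frac{\alpha_1}n,\qquad[M_r(S)]_{11}=1-\frac1n+\frac{\alpha_n+(n-1)\alpha_*}{n^2}.\tag{23}$$
As $\tau\to\infty$, $\alpha_c\to1$ and $\alpha_*\to0$, so the ratio tends to $\lambda_n$. In the same limit, $[C_{j+1}(U)]_{11}\to1-1/n$ and $[C_{j+1}(S)]_{11}\to(1-1/n)^2$.

(ii) A design of size $N_j$ that is not uniform leaves some node on resolution $j$ empty. Take $\Psi_j=1$, all other variance components zero, and $\Phi=\phi$. Then $M_r(S)\ge1/N_j$, whereas $M_r(U)=\phi/(1+\phi)\to0$ as $\phi\to0$. □

**Proof of Theorem 5.** For $v$ on resolution $j$, now define $V_v$ as the variance matrix of the data under $v$, with $\Psi_0+\cdots+\Psi_{j-1}$ subtracted from every block. If all leaves under $v$ are sampled, an orthonormal basis consisting of a constant and sibling contrasts reduces $V_v$ to the diagonal blocks $(N_J/N_i)\Gamma_i+\Phi$, $i\ge j$. So $V_v$ is positive definite, and the same holds for any design by taking a principal submatrix. The algebra in Appendix I still gives $M_0=\Gamma_0-\Gamma_0P_o\Gamma_0$, and $P_v^{-1}=X_v^{-1}+\Psi_j$ for occupied nodes with $j<J$.

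Let $k_j=\min(k,N_J/N_j)$. Under $S^*$, every occupied node on resolution $j$ has count $k_j$, and we denote its matrices by $P_j^*$ and $X_j^*=(k_j/k_{j+1})P^*_{j+1}$. We claim that $P_v\preceq(c_v/k_j)P_j^*$ under $S$. This is clear for leaves and for empty nodes.

For any other node, let $t=c_v/k_j\in(0,1]$. By induction $X_v\preceq tX_j^*$, so
$$P_v^{-1}\succeq t^{-1}X_j^{*-1}+\Psi_j\succeq t^{-1}(X_j^{*-1}+\Psi_j)=(tP_j^*)^{-1}.$$
The second inequality holds because $\Psi_j\preceq0$ if $j\ge1$, and $t=1$ if $j=0$. Thus $P_o\preceq P_0^*$, which proves the theorem. □
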